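# The shape of Pareto curves in relaxed regularization of linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pareto curves of least-squares problems with a constraint $\|Lx\|_1\le\tau$, and of their SR3 relaxations with parameter $\kappa$. We ask which shapes these curves can take once the singular values of the forward operator are known. For periodic deconvolution with singular values $\psi_0\ge\psi_1\ge\dots$, regularized by sparsity or total variation, we prove a dichotomy. If $\psi_j/\psi_{2j}$ is bounded, the curves obey the same law as those of denoising, up to a factor that does not depend on the grid, the data or $\kappa$. If it is unbounded, every convex nonincreasing curve is a limit of pieces of Pareto curves. For matrices without convolution structure we determine all limiting shapes, jointly in $\tau$ and $\kappa$. They depend only on the largest and the smallest singular value.

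## 1 Introduction

Linear inverse problems such as deblurring, gravity surveying and tomography ask for a model $x$ that explains data $b\approx Ax$. The small singular values of $A$ make prior information necessary. A common way to supply it is to solve

$$\phi_\infty(\tau)=\min_x\|Ax-b\|_2\quad\text{s.t.}\quad\|Lx\|_1\le\tau. \tag{1.1}$$

The choice $L=I$ favours spiky solutions, and the first-order difference $L=D$ favours blocky ones. The graph of $\phi_\infty$ is the *Pareto curve*, and $\tau$ is often read off from its corner.

The SR3 method of Zheng et al. [10] replaces (1.1) by

$$\phi_\kappa(\tau)^2=\min_{x,y}\ \|Ax-b\|_2^2+\kappa\|Lx-y\|_2^2\quad\text{s.t.}\quad\|y\|_1\le\tau. \tag{1.2}$$

Eliminating $x$ leaves a least-squares problem in $y$ with a matrix $F_\kappa$. Luiken and van Leeuwen [5] computed the singular values of $F_\kappa$, showed that they inherit the decay of those of $A$, and compared $\phi_\kappa$ with $\phi_\infty$. They also argued that a large condition number should produce an L-shaped curve, as it does for Tikhonov regularization.

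The Tikhonov curve is an explicit function of the SVD [4], but there is no such formula for (1.1) or (1.2). This raises a question: **given the singular values, which shapes can the curves $\phi_\kappa$ have?** The question is modelled on the theorem of Greenbaum, Pták and Strakoš [3] that any nonincreasing GMRES convergence curve is compatible with any eigenvalues.

Pareto curves are known to be convex and nonincreasing, and their slope is given by a Lagrange multiplier [1, 2]. They may consist of exponentially many pieces [6]. The closest restriction on their shape that we know of comes from the boundary lemma of Tibshirani and Taylor [9]. For $A=I$ and diagonally dominant $LL^T$, it implies the law described in the first example below. We know of no earlier description of the possible shapes in terms of singular values.

We call $f:[0,1]\to[0,\infty)$ *admissible* if it is continuous, convex and nonincreasing. We say that $f$ *occurs* in a class of problems if

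$$\phi_\kappa(\tau_0+\alpha t)\to f(t),\qquad 0<t<1, \tag{1.3}$$

along some sequence of problems in the class. The data $b$ and the numbers $\tau_0\ge0$ and $\alpha>0$ may vary along the sequence.

### 1.1 Motivating examples

Let $\tau(\lambda)$ be the point at which $\frac12\phi_\infty^2$ has slope $-\lambda$.

**Denoising ($A=I$, $L=I$).** The solution is given by soft thresholding, and $\tau(\lambda)=\sum_i(|b_i|-\lambda)_+$ is convex. So the second derivative of $\frac12\phi_\infty^2$ can only decrease from left to right. This excludes many admissible curves, such as a strictly decreasing polygon with a kink.

**One weak direction ($L=I$).** Suppose that one singular value of $A$, with right singular vector $v$, is far smaller than the others. For small residuals the solution essentially moves along the line $A^{-1}b-sv$, and the residual is proportional to $s$. The function $s\mapsto\|A^{-1}b-sv\|_1$ is a convex polygon whose kinks can be placed freely.

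**Repeated integration ($\psi_j\sim j^{-k}$).** On $n$ grid points the condition number grows like $n^k$, so this problem is far from denoising. We will see that its Pareto curves nevertheless behave like those of the first example.

### 1.2 Contributions

The first two results concern periodic convolution with singular value $\psi_j$ at frequency $j$, and with $L=I$ or $L=D$. Put

$$\Delta=\sup_{j\ge1}\psi_j/\psi_{2j}.$$

We call the problem *mildly ill-posed* if $\Delta<\infty$ and *severely ill-posed* otherwise. Power laws are mild, and decay faster than every power is severe.

**A law for mildly ill-posed problems.** The mean second derivative of $\frac12\phi_\kappa^2$, over a stretch where its slope changes by a factor three, can grow from left to right by at most a factor $O(\Delta^6)$. The bound is uniform in the grid size, the data and $\kappa$ (Theorem 3.2).

**No law for severely ill-posed problems.** Every admissible curve occurs if and only if $\Delta=\infty$ (Theorem 4.2). Only the data and the grid size are varied. The construction applies to the Gaussian and gravity kernels used in [5].

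**All shapes for general matrices.** For $L=I$ and any prescribed singular values, we characterize the families $(\phi_\kappa)_{0<\kappa\le\infty}$ that occur. They are the distance functions of convex families of planar sets, measured in norms that involve only the extreme singular values (Theorem 5.1).

### 1.3 Outline

Section 2 reduces (1.1) and (1.2) to a common form. Sections 3 and 4 treat mildly and severely ill-posed deconvolution. Section 5 deals with general matrices and the dependence on $\kappa$, and Section 6 lists what remains open.

## 2 Analysis of the Pareto curve

### 2.1 A reduced problem

Let $A$ be square and invertible, and let $0<\kappa\le\infty$. Define

$$c=LA^{-1}b,\qquad Q=L(A^TA)^{-1}L^T+\kappa^{-1}I,\qquad\|w\|_Q^2=w^TQw.$$

For finite $\kappa$, the Woodbury identity gives $Q=(F_\kappa^TF_\kappa)^{-1}$.

Put $r=b-Ax$ and $e=\sqrt\kappa(Lx-y)$, with $y=Lx$ and $e=0$ if $\kappa=\infty$. Then $c-y=LA^{-1}r+\kappa^{-1/2}e$. For fixed $y$, the smallest value of $\|r\|_2^2+\|e\|_2^2$ is $\|w\|_Q^2$, where $Qw=c-y$. Hence

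$$\phi_\kappa(\tau)=\min\{\|w\|_Q:\ \|c-Qw\|_1\le\tau\}. \tag{2.1}$$

For $\lambda>0$, minimize $\frac12\|w\|_Q^2+\lambda\|c-Qw\|_1$. The resulting vector $y_\lambda=c-Qw$ is unique, and there is a $z_\lambda$ with

$$y_\lambda=c-\lambda Qz_\lambda,\qquad\|z_\lambda\|_\infty\le1,\qquad z_\lambda^Ty_\lambda=\|y_\lambda\|_1. \tag{2.2}$$

The number $\tau(\lambda)=\|y_\lambda\|_1$ is the unique minimizer of $\frac12\phi_\kappa(\tau)^2+\lambda\tau$ over $\tau\ge0$. It is therefore determined by the Pareto curve, and so is

$$q(\lambda)=\frac{\tau(\lambda/3)-\tau(\lambda)}{\lambda}. \tag{2.3}$$

If $\tau(\lambda)>0$, then $2/(3q(\lambda))$ is the mean second derivative of $\frac12\phi_\kappa^2$ between $\tau(\lambda)$ and $\tau(\lambda/3)$. A small value of $q$ thus marks a sharp bend. For denoising, $q$ is nonincreasing in $\lambda$.

Multiplying $b$ by $a>0$ replaces $\phi_\kappa(\tau)$ by $a\phi_\kappa(\tau/a)$. In (1.3) we are therefore also free to rescale the vertical axis.

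### 2.2 Convolution operators

Fix $\psi_0\ge\psi_1\ge\dots>0$. For $j\in\mathbb Z_n$, let $|j|$ denote the distance from $j$ to $0$ modulo $n$. Let $A_n$ be a real circulant $n\times n$ matrix whose eigenvalue at frequency $j$ has modulus $\psi_{|j|}$. Let $L$ be $I$ or the periodic difference $D$. As $b$ varies, $c$ ranges over all vectors if $L=I$, and over all vectors of mean zero if $L=D$.

The matrix $Q$ is circulant with eigenvalues $\omega_{|j|}$, where

$$\omega_k=\frac{\ell_k^2}{\psi_k^2}+\frac1\kappa,\qquad \ell_k=\begin{cases}1,&L=I,\\ 2\sin(\pi k/n),&L=D,\end{cases}\qquad 0\le k\le n/2.$$

For finite $\kappa$, the numbers $\omega_k^{-1/2}$ are the singular values of $F_\kappa$ found in [5]. In terms of the unitary discrete Fourier transform, (2.1) reads

$$\phi_\kappa(\tau)^2=\min_{\|y\|_1\le\tau}\ \sum_j\frac{|\hat c_j-\hat y_j|^2}{\omega_{|j|}}. \tag{2.4}$$

If $\omega_0=0$, the term $j=0$ is read as the constraint $\hat y_0=\hat c_0$.

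We set $\omega_k=\omega_{\lfloor n/2\rfloor}$ for $k>n/2$. The sequence $(\omega_k)$ is then nondecreasing. Since the sine is concave on $[0,\pi/2]$, we have for all $k$, $n$ and $\kappa$

$$\omega_{2k}\le\Gamma^2\omega_k,\qquad\Gamma=\begin{cases}\Delta,&L=I,\\ 2\Delta,&L=D.\end{cases} \tag{2.5}$$

## 3 Mildly ill-posed problems

In this section $\Delta<\infty$. At a sharp bend of the Pareto curve, a suitable combination of two dual vectors $z_\lambda$ has small $Q$-norm. This combination leaves the unit cube, and we map it back with a cubic polynomial applied entrywise. We first show that this increases the $Q$-norm by at most a constant factor.

### 3.1 A product estimate

The next lemma is a discrete, weighted form of Moser's product estimate in Sobolev spaces [7]. Its proof uses the classical de la Vallée Poussin means. Powers of vectors are taken entrywise.

**Lemma 3.1.** *Every $g\in\mathbb R^n$ satisfies $\|g^3\|_Q\le6\Gamma^3\|g\|_\infty^2\|g\|_Q$.*

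*Proof.* Let $e_k(g)^2=\sum_{|j|>k}|\hat g_j|^2$. Summation by parts gives

$$\|g\|_Q^2=\omega_0\|g\|_2^2+\sum_{k\ge0}(\omega_{k+1}-\omega_k)\,e_k(g)^2. \tag{3.1}$$

For $0\le l<n/2$, consider the subsets $X=\{0,\dots,l\}$ and $Y=\{-2l,\dots,l\}$ of $\mathbb Z_n$. Let $V$ be the Fourier multiplier

$$v_j=|X|^{-1}\,\#\{i\in X:\ j-i\in Y\}.$$

We have $0\le v_j\le1$, with $v_j=1$ for $|j|\le l$ and $v_j=0$ for $|j|>2l$. In particular, $\|g-Vg\|_2\le e_l(g)$.

The convolution kernel of $V$ is $(n|X|)^{-1}$ times the product of the exponential sums over $X$ and $Y$. These sums have 2-norms $(n|X|)^{1/2}$ and $(n|Y|)^{1/2}$. By Cauchy–Schwarz, the kernel has 1-norm at most $(|Y|/|X|)^{1/2}\le\sqrt3$. Hence $\|Vg\|_\infty\le\sqrt3\,\|g\|_\infty$, and

$$\|g^3-(Vg)^3\|_2\le(1+\sqrt3+3)\|g\|_\infty^2\|g-Vg\|_2\le6\|g\|_\infty^2\,e_l(g).$$

The vector $(Vg)^3$ contains only frequencies $|j|\le6l$. It follows that

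$$e_k(g^3)\le6\|g\|_\infty^2\,e_{\lfloor k/6\rfloor}(g)$$

for $k<n/2$. For $k\ge n/2$ the left-hand side is zero.

Insert this bound and $\|g^3\|_2\le\|g\|_\infty^2\|g\|_2$ into (3.1), applied to $g^3$. Since $\lfloor k/6\rfloor<|j|$ is equivalent to $k<6|j|$, we obtain

$$\|g^3\|_Q^2\le36\|g\|_\infty^4\sum_j\omega_{6|j|}|\hat g_j|^2.$$

Finally, $\omega_{6|j|}\le\omega_{8|j|}\le\Gamma^6\omega_{|j|}$ by (2.5). ∎

### 3.2 The law

**Theorem 3.2.** *Let $\Delta<\infty$ and $L\in\{I,D\}$. For every $n$, every $b$ and every $\kappa\in(0,\infty]$, the Pareto curve of $A_n$ satisfies*

$$q(\nu)\le300\,\Gamma^6\,q(\lambda)\qquad\text{for all }\nu\ge\lambda>0.$$

*Proof.* Put $\mu=\lambda/3$ and

$$\delta=\tau(\mu)-\tau(\lambda),\qquad d=\tau(\lambda)-\tau(\nu).$$

We bound $d$ in terms of $\delta$.

Let $u=\nu z_\nu-\lambda z_\lambda$. By (2.2) we have $y_\lambda-y_\nu=Qu$, and

$$\|u\|_Q^2=u^T(y_\lambda-y_\nu)\le(\nu-\lambda)\,d. \tag{3.2}$$

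This also shows that $\tau(\cdot)$ is nonincreasing.

Next let $g=\frac12(3z_\lambda-z_\mu)$. Then $\|g\|_\infty\le2$ and $y_\mu-y_\lambda=\frac23\lambda Qg$. On the support of $y_\lambda$, write $s_i=\operatorname{sign}(y_{\lambda,i})=z_{\lambda,i}$. There we have

$$s_ig_i=1+\epsilon_i,\qquad\epsilon_i=\tfrac12(1-s_iz_{\mu,i})\in[0,1].$$

Set $E=\sum_i|y_{\lambda,i}|\,\epsilon_i$, where the sum runs over this support. Then

$$g^Ty_\lambda=\tau(\lambda)+E,\qquad g^Ty_\mu=\tfrac12\big(3z_\lambda^Ty_\mu-\tau(\mu)\big)\le\tau(\mu).$$

Subtracting gives

$$\tfrac23\lambda\|g\|_Q^2+E\le\delta. \tag{3.3}$$

The odd polynomial $\chi(s)=\frac12(3s-s^3)$ maps $[-2,2]$ into $[-1,1]$. It also satisfies

$$1-\chi(1+\epsilon)=\tfrac12(3\epsilon^2+\epsilon^3)\le2\epsilon,\qquad0\le\epsilon\le1.$$

Let $h=\chi(g)$, applied entrywise. These two properties give

$$h^Ty_\nu\le\tau(\nu),\qquad h^Ty_\lambda\ge\tau(\lambda)-2E.$$

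Moreover, Lemma 3.1 gives $\|h\|_Q\le(\frac32+12\Gamma^3)\|g\|_Q\le M\|g\|_Q$ with $M=14\Gamma^3$. Using (3.2), we find

$$d\le2E+h^TQu\le2E+M\|g\|_Q\sqrt{(\nu-\lambda)d}\le2E+\tfrac12d+\tfrac12M^2\|g\|_Q^2(\nu-\lambda).$$

Together with (3.3) and $\frac32M^2\ge4$, this yields

$$d\le4\delta+\tfrac32M^2\delta\,\frac{\nu-\lambda}{\lambda}\le294\,\Gamma^6\,\frac{\nu}{\lambda}\,\delta.$$

Since $\nu/3\ge\mu$, we conclude that

$$\nu q(\nu)\le\tau(\mu)-\tau(\nu)=\delta+d\le300\,\Gamma^6\,\nu q(\lambda).\qquad∎$$

**Remark 3.3.** The convolution structure enters only through Lemma 3.1, which survives a change to an equivalent norm. Suppose that $A$ is square and $a^{-1}\|A_nx\|_2\le\|Ax\|_2\le a\|A_nx\|_2$ for all $x$. Then Theorem 3.2 holds for $A$, with the constant multiplied by $a^4$.

### 3.3 Comparison with denoising

Theorem 3.2 says that the denoising law holds up to a constant. Conversely, mildly ill-posed problems produce all the shapes that denoising does.

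**Proposition 3.4.** *Let $\Delta<\infty$, $L\in\{I,D\}$ and $\kappa\in(0,\infty]$. For $a\in\mathbb R^N$, put $\phi^0(\tau)=\min_{\|y\|_1\le\tau}\|a-y\|_2$. Then every piece $t\mapsto\phi^0(\tau_0+\alpha t)$ occurs for the operators $A_n$.*

*Proof.* Let $K\to\infty$ through multiples of $N$. Since $\psi_{K^2}/\psi_{2K^2}\le\Delta$, there is a multiple $k$ of $K$ in $(K^2,2K^2]$ with $\psi_{k-K}/\psi_k\le\Delta^{1/K}$. Take $n=2k$. Then $\omega_{k-K}/\omega_k\to1$.

Regard $u\in\mathbb R^N$ as a step function on $\mathbb R/\mathbb Z$ with $N$ equal steps, and let $u_K$ be its Fejér mean of degree $K$. Define $(Ju)_i=(-1)^iu_K(i/n)$. This vector contains only frequencies $|j|\ge k-K$, so it has mean zero. Positivity of the Fejér kernel and Parseval's identity give

$$\|Ju\|_1\le\tfrac nN\|u\|_1,\qquad\|Ju\|_2^2\le\tfrac nN\|u\|_2^2.$$

Choose the data so that $c=Ja$. Testing (2.4) with $Jy$, where $y$ attains $\phi^0(\tau)$, gives

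$$\phi_\kappa(\tfrac nN\tau)\le\Big(\frac{n}{N\omega_{k-K}}\Big)^{1/2}\phi^0(\tau).$$

For the lower bound, let $c'_i=(-1)^ia(i/n)$. The Fejér means of $a$ are bounded and converge uniformly away from the jumps, so $\|c-c'\|_2=o(\sqrt n)$. The Euclidean distance from $c'$ to the $\ell^1$ ball of radius $n\tau/N$ is $(n/N)^{1/2}\phi^0(\tau)$. Since $\omega_k$ is the largest eigenvalue of $Q$,

$$\phi_\kappa(\tfrac nN\tau)\ge\Big(\frac{n}{N\omega_k}\Big)^{1/2}\big(\phi^0(\tau)-o(1)\big).$$

Rescaling $b$ completes the proof. ∎

## 4 Severely ill-posed problems

The operators $A_n$ need not have one weak direction, because neighbouring singular values may be comparable. However, data with a short period excite only a few widely spaced frequencies. When $\Delta=\infty$, the highest of these can be made much weaker than all the others.

**Theorem 4.1.** *Let $\Delta=\infty$ and $L\in\{I,D\}$. Let $f$ be admissible and $\eta,\kappa_0>0$. Then there are $n$, $b$, $\tau_0\ge0$ and $\alpha>0$ such that the Pareto curves of $A_n$ satisfy*

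$$|\phi_\kappa(\tau_0+\alpha t)-f(t)|\le\eta\qquad\text{for all }t\in[0,1]\text{ and }\kappa\in[\kappa_0,\infty].$$

*Proof.* By uniform approximation, we may assume that $f$ is positive, strictly decreasing and piecewise linear with rational slopes. Let $T$ be its inverse, extended affinely to $\mathbb R$. The function $T$ is convex and decreasing.

We first write $T$ as an $\ell^1$ norm along a line. Choose a positive integer $\gamma$ such that the slopes $m_0<\dots<m_r$ of $\gamma T$ are negative multiples of $4$, and put $N=-m_0$. Choose numbers $s_0,\dots,s_{N-1}$ by placing $(m_l-m_{l-1})/2$ of them at the $l$-th breakpoint of $T$ and the remaining ones at $f(0)$. Comparing slopes shows that

$$\sum_{i=0}^{N-1}|s_i-s|=\beta+\gamma T(s)\qquad\text{for }s\le f(0), \tag{4.1}$$

where $\beta=\sum_i|s_i-f(0)|\ge0$. Each value is used an even number of times, so we can arrange that $s_{2i}=s_{2i+1}$.

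Let $n=NK$, extend $(s_i)$ periodically, and put $v_i=(-1)^i$ and $c_i=v_is_i$. The vector $c$ has mean zero, so it equals $LA_n^{-1}b$ for some $b$. Define

$$\varepsilon^2=\frac{\omega_{n/2-K}}{\omega_{n/2}},\qquad\tilde\phi(t)=\Big(\frac{\omega_{n/2}}{n}\Big)^{1/2}\phi_\kappa\big(K(\beta+\gamma t)\big).$$

We claim that

$$f(t)-N\varepsilon f(0)\le\tilde\phi(t)\le f(t),\qquad0\le t\le1. \tag{4.2}$$

The upper bound follows by taking $y=c-f(t)v$ in (2.4), which is feasible by (4.1).

For the lower bound, average a minimizer of (2.4) over all shifts by multiples of $N$. By convexity, the result is an $N$-periodic minimizer $y$. The frequencies of $c-y$ are then multiples of $K$. Hence $c-y=sv+h$, where $h$ contains only frequencies $|j|\le n/2-K$. By (2.4),

$$s^2+\frac{\|h\|_2^2}{n\varepsilon^2}\le\tilde\phi(t)^2\le f(t)^2.$$

Thus $s\le\tilde\phi(t)\le f(t)$ and $\|h\|_1\le n\varepsilon f(0)$. Now (4.1) gives

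$$K\big(\beta+\gamma T(s)\big)=\|c-sv\|_1\le K(\beta+\gamma t)+n\varepsilon f(0).$$

All slopes of $\gamma T$ are at most $-1$, and $t=T(f(t))$. Therefore $f(t)-s\le N\varepsilon f(0)$, which proves (4.2).

It remains to make $\varepsilon$ small. Let $P=N/2\ge2$, and suppose that $\psi_{(P-1)K}\le C\psi_{PK}$ for all $K$. For large $j$, the choice $K=\lfloor j/(P-1)\rfloor$ gives $\psi_j\le C\psi_{PK}$ with $PK\ge(1+\frac1{2P})j$. Iterating this a bounded number of times would give $\Delta<\infty$. Hence $\psi_{n/2}/\psi_{n/2-K}\to0$ along some sequence of $K$, and in particular $\psi_{n/2}\to0$.

Along this sequence we have, for all $\kappa\ge\kappa_0$,

$$\varepsilon^2\le\frac{\psi_{n/2}^2}{\psi_{n/2-K}^2}+\frac{\psi_{n/2}^2}{\kappa_0}\to0.$$

Also, $\omega_{n/2}=(1+o(1))\,\ell_{n/2}^2/\psi_{n/2}^2$ uniformly in $\kappa\ge\kappa_0$. Multiplying $b$ by $\ell_{n/2}/(\psi_{n/2}\sqrt n)$ now turns (4.2) into the assertion. ∎

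Combining the two cases gives our main result.

**Theorem 4.2.** *Let $\psi_0\ge\psi_1\ge\dots>0$, $L\in\{I,D\}$ and $\kappa\in(0,\infty]$. Every admissible curve occurs for the operators $A_n$ if and only if $\sup_j\psi_j/\psi_{2j}=\infty$.*

*Proof.* Theorem 4.1 gives one direction. For the other, let $\Delta<\infty$ and

$$f(t)=\max\{4-4t,\ \tfrac52-t\}.$$

Let $t(\lambda)$ be the unique minimizer of $\frac12f(t)^2+\lambda t$. Then $t(\lambda)=\frac12$ for $2\le\lambda\le8$, and $t(12)=\frac14$.

Suppose that (1.3) holds. The functions involved are convex and these minimizers are interior, so

$$\big(\tau(\lambda/\alpha)-\tau_0\big)/\alpha\to t(\lambda)\qquad\text{for }\lambda=2,4,6,12.$$

Apply Theorem 3.2 to the pair $6/\alpha\le12/\alpha$, divide by $\alpha^2$ and pass to the limit. The result is

$$\frac1{48}=\frac{t(4)-t(12)}{12}\le300\,\Gamma^6\,\frac{t(2)-t(6)}{6}=0,$$

which is a contradiction. ∎

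**Remark 4.3.** The examples in [5] include the Gaussian kernel $w(t)=e^{-(t/\sigma)^2}$ and the gravity kernel $w(t)=d(d^2+t^2)^{-3/2}$. Periodizing $w$ and sampling it at $n$ points gives a circulant matrix with eigenvalues $n\sum_l\hat w(2\pi(j+ln))$. Both Fourier transforms are positive. The first is a Gaussian, and the second is asymptotic to a multiple of $|\xi|^{1/2}e^{-d|\xi|}$.

For fixed $N$ and $K\to\infty$, the eigenvalue at frequency $n/2$ therefore tends to zero, and so does its ratio to the eigenvalue at any other multiple of $K$. The proof of Theorem 4.1 uses nothing else about the spectrum, so its conclusion holds for these matrices.

## 5 General matrices and the dependence on $\kappa$

We now drop the convolution structure and consider all values of $\kappa$ together. Let $L=I$, and let $A$ have $m$ rows, any number of columns, and singular values $\sigma_1\ge\dots\ge\sigma_m>0$. Eliminating $x$ from (1.2) gives

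$$\phi_\kappa(\tau)^2=\min_{\|y\|_1\le\tau}(b-Ay)^T(I+AA^T/\kappa)^{-1}(b-Ay). \tag{5.1}$$

Put

$$M_\kappa=\operatorname{diag}\big(1+\sigma_1^2/\kappa,\ 1+\sigma_m^2/\kappa\big),\qquad\Omega=(0,1)\times(0,\infty].$$

Condition (iii) below is in the spirit of the interpolation conditions used to analyse first-order methods [8].

**Theorem 5.1.** *Let $m\ge3$ and $\sigma_1\ge\dots\ge\sigma_m>0$. For a function $f:\Omega\to[0,\infty)$ the following are equivalent.*

*(i) $f$ is a pointwise limit of functions $(t,\kappa)\mapsto\phi_\kappa(\tau_0+\alpha t)$ belonging to matrices with these singular values.*

*(ii) There is a closed convex set $C\subset\mathbb R^2\times\mathbb R$, invariant under increasing the last coordinate, such that*

$$f(t,\kappa)^2=\min\{w^TM_\kappa^{-1}w:\ (w,t)\in C\}.$$

*(iii) For each $P=(t,\kappa)\in\Omega$ there are $z_P\in[0,\infty)^2$ and $\lambda_P\ge0$ such that $f(P)^2=z_P^TM_\kappa z_P$ and*

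$$z_P^TM_{\kappa'}z_{P'}\ge f(P)^2-\lambda_P(t'-t)\qquad\text{for all }P'=(t',\kappa')\in\Omega. \tag{5.2}$$

*Proof.* **(i) implies (iii).** First let $f(t,\kappa)=\phi_\kappa(\tau_0+\alpha t)$ exactly. Let $y_P$ be a minimizer in (5.1), and put

$$r_P=(I+AA^T/\kappa)^{-1}(b-Ay_P),\qquad\lambda_P=\alpha\|A^Tr_P\|_\infty.$$

Optimality means that $r_P^TAy_P=(\tau_0+\alpha t)\|A^Tr_P\|_\infty$. Therefore

$$r_P^T(I+AA^T/\kappa')r_{P'}=r_P^T(b-Ay_{P'})\ge f(P)^2-\lambda_P(t'-t).$$

Write $AA^T=\sigma_1^2\Pi+\sigma_m^2(I-\Pi)$ with $0\preceq\Pi\preceq I$, and set

$$z_P=\big(\|\Pi^{1/2}r_P\|_2,\ \|(I-\Pi)^{1/2}r_P\|_2\big).$$

By Cauchy–Schwarz, $r_P^T(I+AA^T/\kappa')r_{P'}\le z_P^TM_{\kappa'}z_{P'}$, with equality if $P'=P$. This gives (iii).

To pass to limits, note that $\|z_P\|_2\le f(P)$. Also, (5.2) with $P'=(t/2,\kappa)$ gives $\lambda_P\le2f(P)f(P')/t$. Along a pointwise convergent sequence of functions, $(z_P,\lambda_P)$ is thus bounded for each $P$. By Tychonoff's theorem a subnet converges for all $P$, and its limit satisfies (iii).

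**(iii) implies (ii).** Let $C$ be the set of all $(w,t')$ such that $z_P^Tw+\lambda_P(t'-t)\ge f(P)^2$ for every $P=(t,\kappa)$. By (5.2), $C$ contains $(M_\kappa z_P,t)$, and at this point $w^TM_\kappa^{-1}w=f(P)^2$. Every $(w,t)\in C$ satisfies

$$f(P)^2\le z_P^Tw\le f(P)\,(w^TM_\kappa^{-1}w)^{1/2},$$

so this value is the minimum.

**(ii) implies (iii).** Let $w_P$ attain the minimum at $P$. Half the minimum value is a convex nonincreasing function of $t$, and it is finite on $(0,1)$. It therefore has a subgradient $-\lambda_P\le0$ at $t$. This means that $(w_P,t)$ minimizes $\frac12w^TM_\kappa^{-1}w+\lambda_Pt'$ over $C$.

The optimality condition, tested at $(w_{P'},t')$, is (5.2) with $z_P=M_\kappa^{-1}w_P$. Replacing the entries of every $z_P$ by their absolute values does not decrease the left-hand side of (5.2), and it leaves $z_P^TM_\kappa z_P$ unchanged.

**(iii) implies (i).** By (ii), $f$ is continuous. All functions in (i) are monotone in each variable. It is therefore enough to obtain convergence on a countable dense product set that includes $\kappa=\infty$. For this it suffices to approximate $f$ at finitely many points $P_i=(t_i,\kappa_i)$, $1\le i\le N$. Write $f_i$, $z_i$ and $\lambda_i$ for the corresponding quantities, and fix $\delta>0$.

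Identify $\mathbb R^2$ with the span of $e_1$ and $e_m$ in $\mathbb R^m$. For $T,\beta>0$, define

$$b=\beta e_2,\qquad w_j=M_{\kappa_j}z_j,\qquad k_j=\frac{b-w_j}{T+t_j},$$

$$r_i=z_i+\zeta_ie_2,\qquad\zeta_i=\frac{f_i^2-\delta+(\lambda_i+\delta)(T+t_i)}{\beta}.$$

By (5.2),

$$(T+t_j)\,r_i^Tk_j=\beta\zeta_i-z_i^Tw_j\le(\lambda_i+\delta)(T+t_j)-\delta(1+t_j-t_i).$$

The middle expression does not depend on $\beta$, and it is positive when $T$ is large. Fix such a $T$. Since $|t_j-t_i|<1$, we then have $0\le r_i^Tk_j\le\lambda_i+\delta$ for all $i$ and $j$. Next fix $\beta$ so large that $\zeta_i^2(1+\sigma_2^2/\kappa_i)\le\delta$ for all $i$.

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Choose $\alpha$ so large that $\Sigma^2-\alpha^{-2}\sum_jk_jk_j^T$ is positive semidefinite, and let $S$ be its square root. Take

$$A=\big[\,k_1/\alpha,\ \dots,\ k_N/\alpha,\ \underbrace{S/\sqrt J,\ \dots,\ S/\sqrt J}_{J\text{ copies}}\,\big].$$

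Then $AA^T=\Sigma^2$, so $A$ has the prescribed singular values. For large $J$ the added columns are so short that $\alpha\|A^Tr_i\|_\infty\le\lambda_i+\delta$ for all $i$.

Put $\tau_i=\alpha(T+t_i)$. The vector $y$ with the single entry $\tau_i$ in position $i$ has $b-Ay=w_i$. Hence $\phi_{\kappa_i}(\tau_i)\le f_i$. On the other hand, every $y$ with $\|y\|_1\le\tau_i$ satisfies

$$r_i^T(b-Ay)\ge\beta\zeta_i-(\lambda_i+\delta)(T+t_i)=f_i^2-\delta.$$

Since $r_i^T(I+\Sigma^2/\kappa_i)r_i\le f_i^2+\delta$, Cauchy–Schwarz in (5.1) gives

$$\frac{f_i^2-\delta}{\sqrt{f_i^2+\delta}}\le\phi_{\kappa_i}(\alpha T+\alpha t_i)\le f_i.$$

Letting $\delta\to0$ proves (i). ∎

**Remark 5.2.** Condition (iii) can be checked from $f$ alone. At a point where $f$ is differentiable and $\kappa$ is finite, we have $\lambda_P=-f\,\partial_tf$ and

$$\kappa^2\partial_\kappa(f^2)=\sigma_1^2z_{P,1}^2+\sigma_m^2z_{P,2}^2.$$

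If $\sigma_1>\sigma_m$, this equation and $f^2=z_P^TM_\kappa z_P$ determine $z_P$.

**Corollary 5.3.** *Let $m\ge3$ and fix the singular values.*

*(a) For each fixed $\kappa$, every admissible curve occurs.*

*(b) Let $f_0,\dots,f_r$ be admissible curves bounded by $1$, and let $0<\delta<1$. Suppose that $\sigma_1/\sigma_m>\delta^{-2r}$. Then there are $\infty=\kappa_0>\dots>\kappa_r>0$, constants $a_j>0$, and a function $f$ as in Theorem 5.1 such that $|a_jf(t,\kappa_j)-f_j(t)|\le2\delta$ for all $t$ and $j$.*

*Proof.* Extend admissible curves as constants for $t>1$. For (a), given a curve $f_0$, take $C=\{t\ge0,\ w_1\ge f_0(t)\}$ and rescale.

For (b), choose $\kappa_j$ with $(1+\sigma_m^2/\kappa_j)/(1+\sigma_1^2/\kappa_j)=\delta^{4j}$. Take

$$C=\{(w,t):\ t\ge0,\ \ \delta^iw_1+\delta^{-i}w_2\ge f_i(t)\text{ for }0\le i\le r\}.$$

Fix $j$, and put $u=\delta^jw_1$ and $v=\delta^{-j}w_2$. Then $w^TM_{\kappa_j}^{-1}w$ is a constant multiple of $u^2+v^2$. The $j$-th constraint reads $u+v\ge f_j(t)$, and all the others hold when $u,v\ge\delta$. So the minimum of $\sqrt{2(u^2+v^2)}$ lies between $f_j(t)$ and $\max\{f_j(t),2\delta\}$. ∎

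Thus, for a sufficiently ill-conditioned matrix, the original curve and any given number of relaxed curves can have unrelated shapes.

**Remark 5.4.** Theorem 3.2 depends on the choice of $L$ as well as on the singular values. If $\psi_j\to0$ and $L$ may be any orthogonal matrix, then every admissible curve occurs for the operators $A_n$ with $\kappa=\infty$.

To see this, note that in Corollary 5.3(a) all $z_P$ can be taken on the first axis. The radii $\tau_i$ in the construction then depend on the singular values only through $\sigma_1$ and $\sigma_2$. Apply the construction to the $m$ largest singular values of $A_n$. For large $n$, the resulting matrix, padded with zeros, equals the rank-$m$ truncation of $A_n$ up to orthogonal factors. Restoring the other singular values changes $\phi_\infty(\tau_i)$ by at most $\sigma_{m+1}\tau_i$, which tends to zero as $m$ grows.

## 6 Conclusion and outlook

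For periodic deconvolution, the ratio $\sup_j\psi_j/\psi_{2j}$ decides whether $\ell^1$ Pareto curves obey any restriction on their local shape beyond convexity and monotonicity. The condition number does not decide this, since it is unbounded whenever $\psi_j\to0$. Relaxation with a fixed $\kappa$ does not move a problem from one side of the dichotomy to the other. For general matrices, the singular values place no restriction on a piece of a single curve, and only the two extreme ones restrict its dependence on $\kappa$.

Several questions remain open. The data in Theorem 4.1 oscillate at the scale of the grid, and we do not know which shapes survive if the grid is refined before the data are varied. We do not claim that the power $\Gamma^6$ in Theorem 3.2 is optimal. Our realizations allow a shift of the $\tau$-axis, and Theorem 5.1 allows any number of columns. They therefore do not describe entire curves, or matrices of a fixed size.

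Finally, our argument does not cover two-dimensional total variation. There $L$ has more rows than columns and $F_\kappa$ has many additional singular values $\sqrt\kappa$ [5]. It would be interesting to know on which side of the dichotomy this case falls, even for $A=I$.
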